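# The Sensitivity of Rounding in Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** Sum Up Rounding turns a relaxed control into an integer control with an error that is linear in the grid size $\Delta t$. It is also unstable: a change of the relaxed control in one grid cell can reverse every integer decision. We ask how many decisions have to be revised after such a change, in the worst case, on an equidistant grid with $m$ cells.

For two modes and an integrated control error of at most $D\Delta t$, with $D\ge 1/2$ fixed, the least possible number $K$ of revisions is $\Theta(m^{1/\lfloor 2D\rfloor})$. A multilevel form of Sum Up Rounding attains this order. The lower bound also holds for randomized and for warm-started methods.

For two modes and methods without warm start, the largest grid on which integer bounds $D,K\ge1$ can be guaranteed together has $\binom{D+K}{K}^{\Theta(1)}$ cells. For fixed $K$, the best convergence order of such methods is $1-\Theta(1/K)$.

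The lower bounds hold for any number of modes, and the constructions extend with larger constants. For smooth systems whose modes are affinely independent at the initial point, we obtain corresponding results for the maximal error in the differential states.

## 1 Introduction

We consider mixed-integer optimal control problems (MIOCPs) in which one of $n\ge2$ modes is selected at each time. After partial outer convexification [13], the task is

$$\min_{x,\omega}\ \Phi(x(t_{\rm f})) \tag{1a}$$

subject to the system

$$\dot x(t)=\sum_{j=1}^{n} f_j(t,x(t))\,\omega_j(t),\qquad x(0)=x_0, \tag{1b}$$

and the integrality condition

$$\omega(t)\in\{0,1\}^n,\qquad \sum_{j=1}^n\omega_j(t)=1,\qquad t\in[0,t_{\rm f}]. \tag{1c}$$

Continuous controls are regarded as fixed and included in the $f_j$. We assume that the $f_j$ are bounded and continuously differentiable with bounded derivatives. The symbol $\|\cdot\|$ stands for the maximum norm.

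A *relaxed control* $\alpha$ takes values in the simplex $\Sigma=\{a\in[0,1]^n:\sum_j a_j=1\}$. A standard approach to (1) computes an optimal relaxed control and rounds it on a grid. We use $m$ *cells* of equal length $\Delta t=t_{\rm f}/m$. Let $a_i$ be the mean of $\alpha$ on cell $i$, let $p_i$ be the value of the rounded control $\omega$ there, and put

$$e_s=\sum_{i=1}^s(a_i-p_i),\qquad \|e\|=\max_{0\le s\le m}\|e_s\|.$$

Each component of $\int_0^t(\alpha-\omega)$ is monotone on each cell, so

$$\max_t\Big\|\int_0^t\alpha(\tau)-\omega(\tau)\,{\rm d}\tau\Big\|=\Delta t\,\|e\|. \tag{2}$$

For $n=2$ we keep only the first components, so that $a\in[0,1]^m$ and $p\in\{0,1\}^m$. *Sum Up Rounding* (SUR) [13] is then the rule

$$p_i=1\quad\Longleftrightarrow\quad e_{i-1}+a_i\ge 1/2. \tag{3}$$

Sager, Bock and Diehl [14] proved that (3) gives $\|e\|\le1/2$, and hence a state error of order $\Delta t$. They attribute the gain over Häckl's order $\sqrt{\Delta t}$ [7] to this rule.

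Summing up has a side effect. For $a=(\frac12,\dots,\frac12)$, rule (3) returns $1,0,1,0,\dots$. If $a_1$ is decreased by any amount, it returns $0,1,0,1,\dots$. A local correction of the relaxed plan thus rewrites the whole integer schedule. This matters when a schedule is announced and later reoptimized. We ask whether it is a defect of (3) or a necessary price of the linear order.

**Definition 1** *Let $d(\cdot,\cdot)$ count the cells in which two sequences differ, and call $a,a'$ neighbors if $d(a,a')\le1$. A $(D,K)$-strategy is a measurable rounding map $a\mapsto p=R(a)$ with*

$$\|e\|\le D\ \text{ for all } a,\qquad d(R(a),R(a'))\le K\ \text{ for all neighbors } a,a'. \tag{4}$$

*We say that it has error $D$ and sensitivity $K$.*

*A randomized strategy also depends on a random seed, which is drawn once, and satisfies (4) in expectation.*

*A strategy with memory receives inputs $a^0,a^1,\dots$, each a neighbor of the preceding one. Its output $p^\nu$ is a measurable function of $a^0,\dots,a^\nu$ and a seed. For every fixed input sequence and every $\nu$, it satisfies $\mathbb E\|e^\nu\|\le D$ and $\mathbb E\,d(p^\nu,p^{\nu+1})\le K$.*

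Each class contains the preceding one. The last includes warm starts, such as returning a sufficiently accurate control that is closest to the previous output.

For two modes we obtain two main results. If $D\ge1/2$ is fixed, the optimal sensitivity is $\Theta(m^{1/\lfloor2D\rfloor})$ in all three classes (Corollary 9). So every fixed $D<1$ forces a number of revisions proportional to $m$, whereas $O(\sqrt m)$ revisions suffice at $D=1$. Without memory, the largest feasible $m$ lies between $\binom{D+K}{K}$ and an absolute power of this number, for all integers $D,K\ge1$ (Corollary 12).

**Rounding in the literature.** The sharp constant for SUR with several modes was found by Kirches, Lenders and Manns [8]. Tijdeman's theorem [18] gives $\|e\|\le 1-1/(2n-2)$ for a different rule, and the combinatorial integral approximation [15] minimizes $\|e\|$ directly. Dwell times, bounds on the number of switches, and switching costs are treated in [20], [16] and [4], respectively. These restrict the variation of one control over time, while sensitivity compares the controls computed from two inputs. Rounding is performed repeatedly in predictive control, see, e.g., [11], but we know of no earlier analysis of the trade-off between its error and its sensitivity.

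**Related work on discrepancy and data structures.** The sensitivity and Lipschitz continuity of graph algorithms are studied in [19, 9], from which we take our terminology.

The closest work is that of Gupta, Gurunathan, Krishnaswamy, Kumar and Singla [6]. They keep a signed sum of vectors small under insertions and deletions while changing few signs; see also [1, Appendix A.2] for matrices. Their bounds concern the total sum. If all $m$ partial sums are encoded as coordinates, their bound on the number of changes exceeds $m$. A lower bound for partial sums in a different, two-player game appears in [2].

Several of our tools have precedents. Passing a few fractional variables up a tree is the device of [6], and the tree in Theorem 5 is modeled on the binomial transformation of Bentley and Saxe [3]. Following the extrema of an error function across scales goes back to Schmidt [17]. From lower bounds for partial-sum data structures we borrow the geometrically shrinking rounds of Fredman and Saks [5] and the charging to common ancestors of Pătraşcu and Demaine [12]. The trade-off in [12] has the same shape as Corollary 12(a), but it counts memory accesses. Our strategies may read and compute without restriction.

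**Outline of the paper.** Section 2 relates $\|e\|$ to the state error in both directions. For two modes, Section 3 constructs strategies of small sensitivity and Section 4 proves the lower bounds. Section 5 treats more modes, and Section 6 returns to problem (1). An example follows in Section 7, and Section 8 concludes.

## 2 Comparing state errors and control errors

Lower bounds on $\|e\|$ are relevant for (1) only if they are visible in the states. We therefore complement the estimate of [14] by a converse.

**Lemma 2** *Let $x$ and $y$ solve (1b) for measurable controls $\alpha$ and $\omega$ with values in $\Sigma$. There is a constant $c$, independent of the controls, such that*

$$\max_t\|x(t)-y(t)\|\le c\,\max_t\Big\|\int_0^t(\alpha-\omega)\Big\|. \tag{5a}$$

*If $f_1(0,x_0),\dots,f_n(0,x_0)$ are affinely independent, there are also $t_*\in(0,t_{\rm f}]$ and $c_*$, independent of the controls, such that*

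$$\max_{t\le t_*}\Big\|\int_0^t(\alpha-\omega)\Big\|\le c_*\max_t\|x(t)-y(t)\|. \tag{5b}$$

**Proof.** Estimate (5a) is [14, Theorem 2]. Its constant depends on $t_{\rm f}$ and on bounds for the $f_j$, their Lipschitz constants, and their time derivatives along $x$. Under our assumptions these bounds are uniform.

For (5b), let $G$ be the matrix with columns $f_j-f_n$, $j<n$. Choose a closed ball $B$ around $x_0$ and $t_*>0$ such that $G$ has full column rank on $[0,t_*]\times B$ and all trajectories stay in $B$ until $t_*$. On this set $P=(G^TG)^{-1}G^T$ is continuously differentiable. The first $n-1$ components of $\alpha$ equal $P(t,x)(\dot x-f_n(t,x))$. Those of $\alpha-\omega$ therefore equal

$$P(t,x)(\dot x-\dot y)+\big(P(t,x)-P(t,y)\big)\dot y-\big((Pf_n)(t,x)-(Pf_n)(t,y)\big).$$

The last two terms are bounded by a constant times $\|x-y\|$. We integrate the first term by parts, using $x(0)=y(0)$ and the boundedness of $\frac{\rm d}{{\rm d}t}P(t,x(t))$. This gives (5b) for the first $n-1$ components. The last component is minus their sum. ■

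## 3 Approximating the integral with few revisions

In this section and the next, $n=2$. We begin with a variant of SUR that passes no error beyond the end of a block.

Apply (3) to $a\in[0,1]^N$. If $e_N=0$, put $z=p$. Otherwise let $j$ be the last index for which $a_j-p_j$ has the sign of $e_N$, and put

$$z_j=p_j+e_N,\qquad z_i=p_i\quad(i\ne j). \tag{6}$$

We call $z$ the *closed rounding* of $a$.

**Lemma 3** *The closed rounding lies in $[0,1]^N$, has at most one fractional entry, and keeps all binary entries of $a$. The partial sums of $a-z$ lie in $[-\frac12,\frac12]$, and the total sum is zero.*

**Proof.** By induction, (3) gives $e_i\in[-\frac12,\frac12)$. Hence $p_i=a_i$ whenever $a_i$ is binary. This settles the case $e_N=0$.

Let $e_N>0$. Then $a_j>p_j$, so $a_j$ is fractional, $p_j=0$ and $z_j\in(0,\frac12)$. The partial sums of $a-z$ are $e_s$ for $s<j$ and $e_s-e_N$ for $s\ge j$. The choice of $j$ implies $\frac12>e_j\ge\dots\ge e_N>0$, which proves the claim.

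If $e_N<0$, the same argument applies with $p_j=1$ and $-\frac12\le e_j\le\dots\le e_N<0$. ■

Let $m\le b^k$ with integers $k\ge1$, $b\ge2$. For $0\le l\le k$, divide the cells into consecutive *blocks of level $l$* of length $b^l$, of which the last may be shorter. *Multilevel Sum Up Rounding* starts from $z^0=a$. For $l=1,\dots,k-1$, it obtains $z^l$ by closed rounding of $z^{l-1}$ on each block of level $l$. Finally it obtains $p=z^k$ by applying (3) to $z^{k-1}$. This takes $O(km)$ arithmetic operations.

**Theorem 4** *For $m\le b^k$, Multilevel Sum Up Rounding has error $k/2$ and sensitivity $k(b-1)+1$. It keeps all binary entries of $a$.*

**Proof.** No stage alters a binary entry. By Lemma 3 and the bound for (3), all partial sums of $z^{l-1}-z^l$ lie in $[-\frac12,\frac12]$. Summation over $l$ gives the error bound.

Let $a$ and $a'$ differ in cell $i$, and let $B_l$ be the block of level $l$ containing $i$. For $0\le l<k$, the set $B_{l+1}\setminus B_l$ consists of at most $b-1$ blocks of level $l$. On each of them, $z^l$ is the same for both inputs and has at most one fractional entry. The outputs therefore differ in at most one cell of each such block. These blocks cover all cells except $i$. ■

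For very small sensitivities we need a rule that changes only one decision per level. Fix integers $D,K\ge1$. Consider the tree whose nodes are the words $(j_1,\dots,j_l)$ of nonnegative integers with

$$0\le l\le K+1,\qquad j_1+\dots+j_l\le D.$$

Children arise by appending a letter and are ordered by that letter. The leaves are the $M=\binom{D+K+1}{K+1}$ words of length $K+1$. For $m<M$, we pad $a$ with zeros and identify the leaves, in lexicographic order, with cells $1,\dots,M$. The *slot* of a node is the last leaf below it.

We compute remainders from the leaves upward, starting with $\rho_i=a_i$. For a node $V$ other than the root, with children $V_0,\dots,V_r$, put

$$\sigma_V=\sum_{j=0}^r\rho_{V_j},\qquad N_V=\min\{\lfloor\sigma_V\rfloor,r\},\qquad \rho_V=\sigma_V-N_V. \tag{7}$$

At the root put $N_V=0$. Each inner node $V$ sets $p=1$ in the first $N_V$ of the slots of $V_0,\dots,V_{r-1}$, and $p=0$ in the others. Every cell except $M$ is assigned exactly once. Subtrees that contain only padding can be skipped, so $O(Km)$ operations suffice.

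**Theorem 5** *Rule (7) defines a $(D,K)$-strategy for all $m<\binom{D+K+1}{K+1}$, and in particular for $m\le\binom{D+K}{K}$.*

**Proof.** By induction, $\rho_V\in[0,1]$. A second induction shows that, whenever the slot of $V$ is not $M$,

$$\sum_{i\text{ below }V}(a_i-p_i)=\rho_V-p_{{\rm slot}(V)}\in[-1,1]. \tag{8}$$

Let $s\le m$, and let leaf $s+1$ be the word $(j_1,\dots,j_{K+1})$. The cells $1,\dots,s$ are partitioned by the left siblings of the nodes on the path to this leaf. There are $j_1+\dots+j_{K+1}\le D$ such siblings. Thus (8) gives $|e_s|\le D$.

A change of $a_i$ affects (7) only at the $K$ nodes strictly between leaf $i$ and the root. At each of them, at most one child changes its remainder. Hence $\sigma_V$ and $N_V$ change by at most one, and at most one slot is revised. ■

Reoptimization may also change many entries of $a$ by small amounts. A nonconstant deterministic rounding map is discontinuous, but random thresholds give a Lipschitz estimate in expectation.

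**Theorem 6** *Let $D,K\ge1$ be integers and $m\le\binom{D+K}{K}$. There is a randomized strategy with $\|e\|\le2D+1$ for every seed and*

$$\mathbb E\,d(R(a),R(a'))\le 2K\sum_{i=1}^m|a_i-a_i'|\qquad\text{for all } a,a'\in[0,1]^m.$$

**Proof.** We use the same tree, but let each leaf consist of two consecutive cells. Its remainder is the sum of their entries. With independent uniform $\theta_V\in[0,1)$, replace $N_V$ in (7) by

$$N_V=\min\big\{\max\{\lfloor\sigma_V-\theta_V\rfloor,0\},\,2r\big\},$$

and set the first $N_V$ of the $2r$ available cells to one. By induction $\rho_V\in[0,2]$. The argument based on (8) gives $|e_s|\le2D$ for even $s$, hence $\|e\|\le 2D+1$.

By the triangle inequality, it suffices to increase one entry by $\delta\in(0,1]$. Follow the path from its leaf upward. If $\sigma_V$ changes by $\delta$, then $N_V$ changes by $0$ or $1$. If $\sigma_V$ changes by $\delta-1$, then $N_V$ changes by $0$ or $-1$. Thus $\rho_V$ always changes by $\delta$ or $\delta-1$, and the nonzero changes of $N_V$ alternate in sign, beginning with $+1$.

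A change by $+1$ requires $\lfloor\sigma_V+\delta-\theta_V\rfloor>\lfloor\sigma_V-\theta_V\rfloor$. Since $\sigma_V$ is independent of $\theta_V$, this event has probability $\delta$. The expected number of revisions is at most $2K\delta$. ■

A strategy with such a Lipschitz constant has sensitivity at most that constant. The following lower bounds therefore apply to it as well.

## 4 Bounding the sensitivity from below

The input determines $e_s$ modulo one. A change in one cell shifts these residues on all later cells, while revisions outside a block can shift the error on that block only by an integer. We exploit this on many scales, first for strategies with memory. Let $\langle\cdot\rangle$ denote the fractional part.

**Lemma 7** *If $X_1,\dots,X_q$ are independent and uniform on $[0,1)$, then*

$$\mathbb E\ \inf_{\theta\in\mathbb R}\ \frac1q\sum_{j=1}^q\langle\theta-X_j\rangle\ \ge\ \frac12-\frac{3}{2\sqrt q}.$$

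**Proof.** Let $\bar X$ be the sample mean and $F$ the empirical distribution function. For $\theta\in[0,1)$, the average equals $1-\bar X+\theta-F(\theta)$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10] states that $\mathbb P(\sup_\theta|F(\theta)-\theta|>\varepsilon)\le2\exp(-2q\varepsilon^2)$. Integration over $\varepsilon$ bounds the expected supremum by $\sqrt{\pi/(2q)}<3/(2\sqrt q)$. ■

**Theorem 8** *Let $q,b,L\ge1$ be integers with $q^Lb^{L-1}\le m$. Every $(D,K)$-strategy, possibly randomized and with memory, satisfies*

$$2D\ \ge\ L\Big(1-\frac3{\sqrt q}-\frac{3K}{b}\Big).$$

**Proof.** Put $b_1=1$ and $b_l=b$ for $l\ge2$. A $0$-block is a cell. An $l$-*arm* consists of $b_l$ consecutive $(l-1)$-blocks, and an $l$-*block* of $q$ consecutive $l$-arms. We subdivide the first $q^Lb^{L-1}$ cells in this way, so that they form one $L$-block.

Start with $a=0$ and perform rounds $l=1,\dots,L$. In round $l$, visit all $l$-arms from left to right. In the first cell $i$ of each, replace $a_i$ by $\langle a_i+\xi\rangle$, with a new independent uniform $\xi\in[0,1)$. This input sequence is independent of the seed. The bounds of Definition 1 therefore hold in expectation over both.

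Write $e^{(l)}$ for the error sequence after round $l$, and $e^{(0)}$ for the initial one. Let $W_l$ be the expected mean, over all $l$-blocks, of the oscillation $\max e^{(l)}-\min e^{(l)}$ on the block. Then $W_0=0$ and $W_L\le2D$. It suffices to show

$$W_l\ge W_{l-1}+1-\frac3{\sqrt q}-\frac{3K}b. \tag{9}$$

Fix $l$. For an $l$-arm $A$, let $\eta_A$ be the fractional part of the sum of the $\xi$ of this round up to and including $A$. The $\eta_A$ are independent and uniform, and they are independent of $e^{(l-1)}$. Moreover,

$$e^{(l)}_s\equiv e^{(l-1)}_s+\eta_A\pmod 1,\qquad s\in A.$$

For an $(l-1)$-block $B$, let $F_B$ count the cells of $B$, other than the first, in which the outputs before and after the round differ. The input is unchanged in these cells. Hence the oscillation of $e^{(l)}-e^{(l-1)}$ on $B$ is at most $F_B$.

The expected mean of the $F_B$ is at most $K/b$. Indeed, $F_B=0$ for $l=1$, and for $l\ge2$ the round has one update for every $b$ blocks.

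Let $B\subseteq A\subseteq G$, where $G$ is an $l$-block. Let $U_B,u_B$ be the maximum and minimum of $e^{(l-1)}$ on $B$, and let $U,u$ be those of $e^{(l)}$ on $G$. We claim

$$U-u\ \ge\ U_B-u_B+\langle U-U_B-\eta_A\rangle+\langle u_B+\eta_A-u\rangle-3F_B. \tag{10}$$

If $F_B=0$, then $e^{(l)}=e^{(l-1)}+c$ on $B$ for a constant $c\equiv\eta_A \pmod 1$. The numbers $U-U_B-c$ and $u_B+c-u$ are nonnegative, so they are at least their fractional parts. This gives (10). If $F_B\ge1$, then $U-u\ge U_B-u_B-F_B$, and the two fractional parts add up to at most $2F_B$. Again (10) follows.

Split the $(l-1)$-blocks of $G$ into $b_l$ families, each with one block from every arm. Conditional on $e^{(l-1)}$, the numbers $\langle U_B+\eta_A\rangle$ in a family are independent and uniform. The same holds for the numbers $\langle-u_B-\eta_A\rangle$. By Lemma 7, each of the two fractional parts in (10) has an expected family mean of at least $\frac12-\frac3{2\sqrt q}$. The infimum in the lemma allows $U$ and $u$ to depend on the $\eta_A$. Averaging (10) over all $B$ proves (9). ■

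**Corollary 9** *Let $n=2$, fix $D\ge1/2$, and put $k=\lfloor2D\rfloor$. For every $m\ge2$ there is a deterministic $(D,K)$-strategy without memory with $K\le k\,m^{1/k}+1$. Conversely, there is $c_D>0$ such that, for all sufficiently large $m$, every $(D,K)$-strategy satisfies*

$$K\ge c_D\,m^{1/k},$$

*even if it is randomized and has memory.*

**Proof.** For the first claim, use Theorem 4 with $b=\lceil m^{1/k}\rceil$. For the second, let $\varepsilon=1-2D/(k+1)>0$. Apply Theorem 8 with

$$L=k+1,\qquad q=\lceil36/\varepsilon^2\rceil,\qquad b=\big\lfloor (m/q^{k+1})^{1/k}\big\rfloor.$$

It yields $1-\varepsilon\ge1-\varepsilon/2-3K/b$, that is, $K\ge\varepsilon b/6$. ■

For bounded $K$, Theorem 8 forces only a logarithmic error. Without memory, the error must grow like a power of $m$. To prove this we need an inequality of Littlewood–Offord type for functions that are only approximately linear. For $h:\{0,1\}^r\to\mathbb R$, let $\partial_\nu h$ be the value with coordinate $\nu$ set to one minus the value with it set to zero. Expectations refer to the uniform distribution.

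**Lemma 10** *Let $c_1,\dots,c_r$ be numbers with $|c_\nu|\ge\frac12$, and put $\varepsilon=\frac1r\sum_\nu\mathbb E|\partial_\nu h-c_\nu|$. Then*

$$1\le\frac{32}{\sqrt r}\,\mathbb E|h|+4\varepsilon.$$

**Proof.** Let $\lambda=\sqrt r/8$, let $\psi$ be the projection of $\mathbb R$ onto $[-\lambda,\lambda]$, and let $\chi_\nu$ be the sign of $c_\nu$. If $h_0,h_1$ are the values of $h$ at the ends of an edge in direction $\nu$, then

$$\chi_\nu\,\partial_\nu(\psi\circ h)\ \ge\ \frac12-\frac{|h_0|+|h_1|}{2\lambda}-|\partial_\nu h-c_\nu|. \tag{11}$$

If both values lie in $[-\lambda,\lambda]$, this follows from $\chi_\nu c_\nu\ge\frac12$. Otherwise the first two terms on the right have a negative sum. Since $\psi$ is nondecreasing and $1$-Lipschitz, the left side is at least $\min\{0,\chi_\nu\partial_\nu h\}\ge-|\partial_\nu h-c_\nu|$.

On the other hand, for uniform $\beta\in\{0,1\}^r$ the Cauchy–Schwarz inequality gives

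$$\sum_\nu\mathbb E\,\chi_\nu\partial_\nu(\psi\circ h)=2\,\mathbb E\Big[\psi(h(\beta))\sum_\nu\chi_\nu(2\beta_\nu-1)\Big]\le2\lambda\sqrt r=\frac r4.$$

Averaging (11) therefore yields $\frac12-\mathbb E|h|/\lambda-\varepsilon\le\frac14$. ■

**Theorem 11** *Let $r,L\ge1$ be integers with $(3r)^L\le m$. Every deterministic or randomized $(D,K)$-strategy without memory satisfies*

$$L\le24D+\frac{3K}r, \tag{12a}$$

$$L\le24K+\frac{192D}{\sqrt r}. \tag{12b}$$

**Proof.** Let $M=(3r)^L$. Choose $a_1,\dots,a_M$ independently and uniformly from $\{0,\frac12\}$, and set the other entries to zero. Let $a^{[i]}$ be $a$ with entry $i$ replaced by its other possible value. Fix the seed and put

$$D_0=\mathbb E\|e\|,\qquad K_0=\frac1M\sum_{i\le M}\mathbb E\,d(R(a),R(a^{[i]})).$$

It suffices to prove (12) for $D_0,K_0$ and then average over the seed.

Divide the first $M$ cells into blocks of length $(3r)^l$, for $l=0,\dots,L$. A block $I$ of level $l\ge1$ has children $I_1,\dots,I_{3r}$, ordered from left to right. Define

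$$U_I=\max_{s\in I}e_s,\qquad g_I=U_I-\frac1{3r}\sum_{j=1}^{3r}U_{I_j}.$$

For $i\in I$, let $\phi_I(i)$ count the cells of $I$, outside the child containing $i$, in which $R(a)$ and $R(a^{[i]})$ differ. Let $\kappa_I$ be the mean of $\mathbb E\phi_I(i)$ over $i\in I$. Writing ${\rm av}_l$ for the mean over the blocks of level $l$, we have

$$\sum_{l=1}^L{\rm av}_l\,\mathbb Eg_I\le2D_0,\qquad \sum_{l=1}^L{\rm av}_l\,\kappa_I\le K_0. \tag{13}$$

The first sum telescopes to the expected difference between the maximum and the mean of $e_1,\dots,e_M$. In the second, a revised cell is counted only in the smallest block containing both it and $i$. By (13), it remains to show for each $I$ that

$$1\le12\,\mathbb Eg_I+\frac{3\kappa_I}r, \tag{14a}$$

$$1\le\frac{96}{\sqrt r}\,\mathbb Eg_I+24\kappa_I. \tag{14b}$$

We compare the left and right thirds of $I$ through $h_j=U_{I_{2r+j}}-U_{I_j}$, $j=1,\dots,r$. Since $|h_j|\le(U_I-U_{I_j})+(U_I-U_{I_{2r+j}})$, we have

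$$\frac1r\sum_{j=1}^r|h_j|\le3g_I. \tag{15}$$

Note also that the mean of $\mathbb E\phi_I(i)$ over the middle third of $I$ is at most $3\kappa_I$.

To prove (14a), let $i$ lie in the middle third and pass from $a$ to $a^{[i]}$. For at least $r-\phi_I(i)$ indices $j$, the output is unchanged on $I_j\cup I_{2r+j}$. For such $j$, the error changes by an integer constant on $I_j$, and by a constant in $\frac12+\mathbb Z$ on $I_{2r+j}$. Hence $|h_j(a)|+|h_j(a^{[i]})|\ge\frac12$. By (15),

$$3g_I(a)+3g_I(a^{[i]})\ge\frac12\Big(1-\frac{\phi_I(i)}r\Big).$$

Taking expectations and averaging over $i$ gives (14a).

To prove (14b), choose a uniformly random cell $i_\nu$ in each middle child $J_\nu=I_{r+\nu}$, $\nu=1,\dots,r$. Condition on these cells and on the entries of $a$ in all other cells. Everything is then a function of the uniform vector $\beta=(2a_{i_\nu})_\nu\in\{0,1\}^r$. Put

$$S_\nu=\sum_{i\in J_\nu}(a_i-p_i),\qquad\phi_\nu=\phi_I(i_\nu),\qquad\bar\phi=\frac1r\sum_\nu\mathbb E_\beta\,\phi_\nu.$$

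For all $\nu$ and $j$,

$$\partial_\nu S_\nu\in\tfrac12+\mathbb Z,\qquad\sum_{\mu\ne\nu}|\partial_\nu S_\mu|\le\phi_\nu,\qquad|\partial_\nu h_j-\partial_\nu S_\nu|\le\phi_\nu. \tag{16}$$

The first two relations follow from the definitions. For the third, write

$$h_j-S_\nu=\max_{s'\in I_{2r+j}}\ \min_{s\in I_j}\ (e_{s'}-e_s-S_\nu).$$

Each expression in parentheses is a sum of $a_i-p_i$ over a subset of $I\setminus J_\nu$. It changes by at most $\phi_\nu$ when $\beta_\nu$ is changed, and so does $h_j-S_\nu$.

Next we show that the functions $\partial_\nu S_\nu$ are close to constants. Let $\beta'$ be an independent copy of $\beta$. Exchanging coordinates one at a time gives $\mathbb E|H(\beta)-H(\beta')|\le\frac12\sum_\mu\mathbb E|\partial_\mu H|$ for every function $H$. Take $H=\partial_\nu S_\nu$. Then $\partial_\nu H=0$, and $\mathbb E|\partial_\mu H|\le2\,\mathbb E|\partial_\mu S_\nu|$ for $\mu\ne\nu$. By (16),

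$$\sum_\nu\mathbb E\big|\partial_\nu S_\nu(\beta)-\partial_\nu S_\nu(\beta')\big|\le\sum_\nu\sum_{\mu\ne\nu}\mathbb E|\partial_\mu S_\nu|\le r\bar\phi.$$

Fix a value of $\beta'$ for which the left side, with expectation over $\beta$ only, is at most $r\bar\phi$. Put $c_\nu=\partial_\nu S_\nu(\beta')$. By (16) we have $|c_\nu|\ge\frac12$ and

$$\frac1r\sum_\nu\mathbb E_\beta|\partial_\nu h_j-c_\nu|\le2\bar\phi.$$

Lemma 10 yields $1\le32\,\mathbb E_\beta|h_j|/\sqrt r+8\bar\phi$. Now average over $j$ and remove the conditioning. With (15) and $\mathbb E\bar\phi\le3\kappa_I$, we obtain (14b). ■

**Corollary 12** *Let $n=2$. The following statements hold for deterministic and for randomized strategies without memory.*

*(a) For integers $D,K\ge1$, the largest number $m^*(D,K)$ of cells that admits a $(D,K)$-strategy satisfies*

$$\binom{D+K}{K}\le m^*(D,K)\le\binom{D+K}{K}^{400}.$$

*(b) For a fixed integer sensitivity $K\ge1$, error $O(m^{1/(K+1)})$ is attainable and error $\Omega(m^{1/(48K+2)})$ is necessary.*

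*(c) For $m\ge2$, the values $D=K=\lceil\log_2m\rceil$ are attainable. If one of $D,K$ is $O(\log m)$, the other is $\Omega(\log m)$.*

**Proof.** All existence claims follow from Theorem 5, using $\binom{D+K+1}{K+1}>D^{K+1}/(K+1)!$ for (b) and $\binom{2K}K\ge2^K$ for (c).

For (a), let $L=\lfloor\log m/\log(3r)\rfloor$, so that $m<(3r)^{L+1}$. The inequalities (12) hold trivially if $L=0$.

If $K\ge D$, take $r=\lceil K/D\rceil$. Then (12a) gives $L\le27D$, and $3r\le(1+K/D)^3$. Hence $m\le(1+K/D)^{84D}$.

If $D>K$, take $r=\lceil8D/K\rceil^2$. Then (12b) gives $L\le48K$, and $3r\le3(1+8D/K)^2\le(1+D/K)^8$. Hence $m\le(1+D/K)^{392K}$.

Both $(1+K/D)^D$ and $(1+D/K)^K$ are at most $\binom{D+K}K$, which proves (a).

For (b), take $L=24K+1$ and $r=\lfloor m^{1/L}/3\rfloor$. Then (12b) gives $D\ge\sqrt r/192$.

For (c), suppose $K\le C\log m$, and take $L$ as in (a). Choose a constant $r$ with $3C/r\le1/(2\log(3r))$. Then (12a) gives $24D\ge\log m/(2\log(3r))-1$. The case $D\le C\log m$ follows in the same way from (12b). ■

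## 5 Extension to more than two modes

Now $a_i\in\Sigma$, and $p_i$ is a vertex of $\Sigma$. We use Tijdeman's theorem [18]: for every sequence in $\Sigma$ one can construct a sequence of vertices with

$$\|e\|\le1-\frac1{2n-2}. \tag{17}$$

**Theorem 13** *Let $n\ge2$ and $w=n-1$.*

*(a) All lower bounds of Section 4 hold for $n$ modes.*

*(b) For integers $k\ge1$, $b\ge2$ and $m\le b^k$, there is a deterministic strategy with error $2k-1$ and sensitivity $wk(b-1)+1$.*

*(c) For integers $D,K\ge1$ and $m\le\binom{D+K}K$, there is a deterministic strategy with error $w(D+1)$ and sensitivity $2w^2K$.*

*(d) For integers $D\ge2w$, $K\ge2w^2$ and strategies without memory, $\log m^*(D,K)=\Theta\big(\log\binom{D+K}K\big)$, with constants that depend only on $n$.*

**Proof.** For (a), restrict the inputs to the first two modes and keep the first component of the output. This gives a strategy for two modes with no larger error or sensitivity.

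For (b), we need a substitute for the closed rounding. Apply (17) to those entries of a block that are not vertices, and keep the others. Let $\epsilon\in(-1,1)^n$ be the final error. Its components sum to zero. If $\epsilon\ne0$, let $\pi\in\Sigma$ be its normalized positive part.

Each mode $j$ with $\epsilon_j<0$ was selected in at least one of the rounded cells. In the last such cell, replace $p_i$ by $(1-|\epsilon_j|)p_i+|\epsilon_j|\pi$. These corrections affect at most $w$ cells and add up to $\epsilon$. In each component they all have the same sign, so their partial sums have norm less than one.

The corrected block thus has the same total as the input, partial errors of norm at most $2$, and at most $w$ entries that are not vertices. Use this procedure on levels $1,\dots,k-1$, and apply (17) to the remaining non-vertex entries on level $k$. The proof of Theorem 4 gives both bounds.

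For (c), use the tree of Theorem 5 with $w$ consecutive cells in each leaf, and pad the input with a fixed vertex. The remainder of a leaf is the sum of its entries, an element of $w\Sigma$. At a node $V$ with $r+1$ children we then have $\sigma_V\in(r+1)w\Sigma$.

Form the word with $\lfloor\sigma_{V,1}\rfloor$ letters $1$, followed by $\lfloor\sigma_{V,2}\rfloor$ letters $2$, and so on. The fractional parts of the $\sigma_{V,j}$ add up to an integer less than $n$, so the word has at least $rw$ letters. Write its first $rw$ letters into the slots of the first $r$ children. Subtracting their counts from $\sigma_V$ leaves $\rho_V\in w\Sigma$. The root writes mode $1$ throughout.

The sum in (8) is now a difference of two elements of $w\Sigma$. Hence $\|e_s\|\le wD$ if $w$ divides $s$, and $\|e\|\le w(D+1)$.

After a change in one cell, each affected $\sigma_V$ changes by a difference of two elements of $w\Sigma$. For $J\le w$, the end position $\sum_{j\le J}\lfloor\sigma_{V,j}\rfloor$ of the $J$-th run of letters therefore moves by at most $w+J\le2w$. A written letter changes only if one of these $w$ positions passes it. Each of the $K$ affected nodes thus revises at most $2w^2$ cells.

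The upper bound in (d) follows from (a). For the lower bound, apply (c) with $D'=\lfloor D/w\rfloor-1$ and $K'=\lfloor K/(2w^2)\rfloor$. Then $D\le\lambda D'$ and $K\le\lambda K'$ for $\lambda=4w^2$. Put $N=D'+K'$ and $j=\min\{D',K'\}\le N/2$. The standard binomial estimates give

$$\binom{D+K}K\le\binom{\lambda N}{\lambda j}\le\Big(\frac{3N}j\Big)^{\lambda j}\le\Big(\frac Nj\Big)^{3\lambda j}\le\binom Nj^{3\lambda}\le m^*(D,K)^{3\lambda}.\qquad ■$$

**Remark 14** *By (17), a method that minimizes $\|e\|$ without further constraints has error at most $1-1/(2n-2)$. For fixed $n$, Corollary 9 and Theorem 13(a) show that its sensitivity is $\Omega(m)$. No rule for choosing among the minimizers avoids this, even one that uses the previous solution.*

## 6 Connection to the control problem

We fix system (1b) and consider families of strategies as $m\to\infty$. The *state error* of a strategy is the supremum of $\mathbb E\max_t\|x(t)-y(t)\|$ over its inputs, where $x$ and $y$ are the relaxed and the rounded trajectory.

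**Corollary 15** *For every $\varepsilon\in(0,1)$, deterministic strategies without memory achieve each of the following:*

*(i) state error $O(\Delta t)$ with sensitivity $O(m^\varepsilon)$;*

*(ii) state error $O(\Delta t\log m)$ with sensitivity $O(\log m)$;*

*(iii) state error $O(\Delta t^{1-\varepsilon})$ with bounded sensitivity.*

*If $f_1(0,x_0),\dots,f_n(0,x_0)$ are affinely independent, the following converses hold, also for randomized strategies:*

*(i′) state error $O(\Delta t)$ requires sensitivity $\Omega(m^\delta)$ for some $\delta>0$, even with memory;*

*(ii′) without memory, sensitivity $O(\log m)$ forces state error $\Omega(\Delta t\log m)$;*

*(iii′) without memory, a fixed integer sensitivity $K\ge1$ forces state error $\Omega(\Delta t^{1-1/(48K+2)})$.*

**Proof.** By (2) and (5a), error $D$ gives state error at most $cD\Delta t$. For (i), use Theorem 13(b) with fixed $k\ge1/\varepsilon$. For (ii), use Theorem 13(c) with $D=K=\lceil\log_2m\rceil$. For (iii), use it with fixed $K\ge1/\varepsilon$ and $D=\lceil(K!\,m)^{1/K}\rceil$.

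Conversely, let a strategy have state error $\eta$. Restrict it to relaxed controls that are constant on cells and fixed outside the first $m'=\lfloor t_*/\Delta t\rfloor$ cells. By (2) and (5b), we obtain a strategy on $m'=\Theta(m)$ cells with error $c_*\eta/\Delta t$ and no larger sensitivity. Corollaries 9 and 12 apply to it by Theorem 13(a). ■

**Remark 16** *The bounds (i)–(iii) pass to the objective value and to path constraint violations if the corresponding functions are Lipschitz continuous in the state. The converses concern entire trajectories and the worst case over relaxed controls. They make no claim about the terminal state alone.*

## 7 Example

Let $n=2$, $m=9$ and $a=(0.5,\dots,0.5)$, and let $a'$ differ from $a$ only by $a_1'=0.4$. SUR returns $101010101$ and $010101010$, so all nine decisions change.

Multilevel Sum Up Rounding with $k=2$ and $b=3$ first computes

$$(1,0,0.5\,|\,1,0,0.5\,|\,1,0,0.5)\qquad\text{and}\qquad(0,1,0.4\,|\,1,0,0.5\,|\,1,0,0.5).$$

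Its outputs are $101\,100\,101$ and $010\,101\,100$. They differ in $k(b-1)+1=5$ cells, and only once in each block that does not contain the perturbation.

Table 1 evaluates the proven bounds on a fine grid. Doubling the error bound of SUR reduces the worst-case number of revisions by a factor of about $500$.

**Table 1.** Guaranteed error and sensitivity for two modes and $m=10^6$.

| Strategy | Error $D$ | Sensitivity $K$ |
|---|---:|---:|
| Sum Up Rounding | 0.5 | 1,000,000 |
| Theorem 4, $k=2$, $b=1000$ | 1 | 1,999 |
| Theorem 4, $k=3$, $b=100$ | 1.5 | 298 |
| Theorem 4, $k=6$, $b=10$ | 3 | 55 |
| Theorem 5 | 12 | 10 |
| Theorem 5 | 68 | 3 |
| Theorem 5 | 1,413 | 1 |

## 8 Conclusions

We studied how many integer decisions must be revised when a relaxed control changes in one cell of an equidistant grid.

First, an integrated control error of order $\Delta t$ forces polynomially many revisions in the worst case. For two modes and fixed $D\ge1/2$, the exact exponent is $1/\lfloor2D\rfloor$. A multilevel form of Sum Up Rounding attains it, and neither randomization nor warm starts improve it.

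Second, for a fixed number of modes and strategies without memory, the trade-off is governed by $\binom{D+K}K$ up to a constant in the exponent, once $D$ and $K$ exceed thresholds that depend on the number of modes. Logarithmic sensitivity costs exactly a logarithmic factor in the error, and bounded sensitivity costs part of the convergence order.

Third, these losses appear in the differential states whenever the modes are affinely independent at the initial point.

Two questions remain open. For two modes and fixed $K$, we have located the best order without memory only between $1-\frac1{K+1}$ and $1-\frac1{48K+2}$. We have also not determined how much memory can help when $K$ is at most logarithmic in $m$.

## References

1. Akbas, E., Sra, S.: Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785 (2026)
2. Bansal, N., Rohwedder, L., Svensson, O.: Flow time scheduling and prefix Beck–Fiala. In: Proceedings of STOC (2022). arXiv:2202.02217
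3. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I. Static-to-dynamic transformation. Journal of Algorithms **1**(4), 301–358 (1980)
4. Bestehorn, F., Hansknecht, C., Kirches, C., Manns, P.: Mixed-integer optimal control problems with switching costs: a shortest path approach. Mathematical Programming **188**, 621–652 (2021)
5. Fredman, M., Saks, M.: The cell probe complexity of dynamic data structures. In: Proceedings of STOC, pp. 345–354 (1989)
6. Gupta, A., Gurunathan, V., Krishnaswamy, R., Kumar, A., Singla, S.: Online discrepancy with recourse for vectors and graphs. In: Proceedings of SODA (2022). arXiv:2111.06308
7. Häckl, G.: Reachable sets, control sets and their computation. Augsburger Mathematisch-Naturwissenschaftliche Schriften, vol. 7. Wißner, Augsburg (1996)
8. Kirches, C., Lenders, F., Manns, P.: Approximation properties and tight bounds for constrained mixed-integer optimal control. SIAM Journal on Control and Optimization **58**(3), 1371–1402 (2020)
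9. Kumabe, S., Yoshida, Y.: Lipschitz continuous algorithms for graph problems. In: Proceedings of FOCS (2023). arXiv:2211.04674
10. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability **18**(3), 1269–1283 (1990)
11. Nurkanović, A.: Real-time nonlinear mixed-integer model predictive control with horizon-tail relaxations. arXiv:2611.09187 (2026)
12. Pătraşcu, M., Demaine, E.D.: Logarithmic lower bounds in the cell-probe model. SIAM Journal on Computing **35**(4), 932–963 (2006)
13. Sager, S.: Numerical methods for mixed-integer optimal control problems. Der andere Verlag, Tönning (2005)
14. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Mathematical Programming **133**, 1–23 (2012)
15. Sager, S., Jung, M., Kirches, C.: Combinatorial integral approximation. Mathematical Methods of Operations Research **73**(3), 363–380 (2011)
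16. Sager, S., Zeile, C.: On mixed-integer optimal control with constrained total variation of the integer control. Computational Optimization and Applications **78**, 575–623 (2021)
17. Schmidt, W.M.: Irregularities of distribution, VII. Acta Arithmetica **21**, 45–50 (1972)
18. Tijdeman, R.: The chairman assignment problem. Discrete Mathematics **32**(3), 323–330 (1980)
19. Varma, N., Yoshida, Y.: Average sensitivity of graph algorithms. In: Proceedings of SODA (2021)
20. Zeile, C., Robuschi, N., Sager, S.: Mixed-integer optimal control under minimum dwell time constraints. Mathematical Programming **188**, 653–694 (2021)
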